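\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Optimal Accuracy of Observers for Set-valued Lur'e Systems\\ and the Cost of Chattering Removing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the smallest worst-case error with which the state of a set-valued Lur'e system can be estimated. The feedback consists of nondegenerate scalar and vector Sign blocks, as in dry friction with fixed thresholds. We assume that the channel from the bounded unknown input to the output is square with uniform relative degree $r$, that the remaining dynamics is strictly passive, and that the known input can load each block up to its threshold. For bounded trajectories, small noise $\varepsilon$ and small sampling period $h$, the optimal error is of order
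\[
\max\{\varepsilon^{1/r},h\}^{\,2^N/(2^{N+1}-1)},
\]
where the integer $N$ is computed from the coupling of the vector blocks. A reduced-order observer attains this order, and no estimator of any kind improves on it. We also find the exact worst-case order of the error caused by replacing Sign with a continuous boundary-layer approximation in a strongly dissipative system.
\end{abstract}

\section{Introduction}
A set-valued Lur'e system is a linear system in feedback with a maximal monotone operator. Such systems describe dry friction, relays, diodes and sliding modes \cite{BT}. Their observers are usually based on passivity, following Arcak and Kokotovi\'c \cite{AK} and Brogliato and Heemels \cite{BH}. Uncertainties were treated in \cite{Huang,Le,AL,AHL}. In particular, Adly and Le \cite{AL} studied
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+B\omega+f_1(x,u)+f_2(x,u)\theta(t),\\[2pt]
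\omega\in-\cF(Cx),\\[2pt]
y=Fx+\nu(t),
\end{array}\right.
\end{equation}
where $x\in\R^n$ is the state, $u$ is a known input, $\theta$ is unknown and bounded, and $y\in\R^p$ is measured. For $\nu=0$ they proved exponential convergence of a sliding mode observer and of a reduced-order observer. Their simulations suggest three further things. The reduced-order observer may be sensitive to errors in the output. The unit vector function $\Sign(w)=w/\|w\|$ behaves differently from the componentwise sign. Finally, their continuous approximation $\Sign_\delta$ is more accurate than the usual sigmoid. These observations lead to one question: how large is the error caused by a small imperfection inside a set-valued law, and how much of it is unavoidable?

For strongly observable linear systems, estimation under unknown inputs reduces to differentiation \cite{FLD}. The optimal error is then of order $\max\{\varepsilon^{1/r},h\}$, where $\varepsilon$ is the noise level, $h$ the sampling period and $r$ the number of integrations between the unknown input and the output; see \cite{Levant,SH}. Noise bounds for nonlinear observers are available for Lipschitz nonlinearities \cite{Chong,Annabi}, or with gains that depend on the size of the plant trajectory \cite{SL}. For a bounded monotone law, monotonicity turns a perturbation $\eta$ of its argument into an error $O(\sqrt\eta)$. This is also the classical estimate for Yosida approximations \cite{Brezis} and for the play operator \cite{Krejci}. The error is $O(\eta)$ in polyhedral situations: for the Skorokhod problem with normal reflection \cite{DI,Krejci}, and for gradient flows of convex functions with finitely many affine pieces \cite{STG}. A linear bound can fail for other convex functions \cite{SG}. To our knowledge, the true order was not known for the vector Sign law, and no matching lower bound was known for observers of such systems.

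Our first contribution is the exact order. It involves the exponents
\begin{equation}\label{alpha}
\alpha_N=\frac{2^N}{2^{N+1}-1},\qquad \alpha_0=1,\quad \alpha_1=\tfrac23,\quad \alpha_2=\tfrac47,\quad \alpha_3=\tfrac8{15},\ \dots
\end{equation}
Suppose that $\cF$ is a product of nondegenerate Sign blocks, that the channel from $\theta$ to $y$ is square with uniform relative degree $r$, and that the remaining dynamics is strictly passive. Take the worst case over bounded trajectories and over measurable known loads that may reach the thresholds of the blocks. Theorem~\ref{main} shows that the best possible error is of order $\max\{\varepsilon^{1/r},h\}^{\alpha_N}$. For linearly independent blocks, $N$ is the largest number of vector blocks in a connected group on which the unknown input acts. Dependent blocks are covered by a rank count. The matching condition of \cite{AL} corresponds to $r=1$. For $N\ge1$, the differentiation order is therefore out of reach of every observer.

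The following heuristic explains the exponents. A body slides with a small speed $R$ under a load equal to the friction threshold. A transversal vibration of size $\eta$, invisible in the output, reduces the friction along the load by about $\eta^2/R^2$. Balancing this against a linear damping $R$ gives $R\approx\eta^{2/3}$. This effect is familiar in vibrational mechanics \cite{Blekhman}. We show that the resulting motion can serve as a larger vibration for the next contact, and so on, and that nothing worse can happen.

Our second contribution concerns chattering. We prove that the observer of \cite{AL} remains convergent when Sign is replaced by $\Sign_\delta$ with $\delta(t)\to0$, for scalar laws and for laws of Coulomb type, and we bound its error under noise (Theorem~\ref{smo}). For strongly dissipative systems with nondegenerate Sign blocks, Theorem~\ref{layer} gives the exact worst-case order of the error due to $\Sign_\delta$. No monotone radial approximation with the same amplitude and a comparable slope has a better order.

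Section 2 introduces the notation and the integer $N$. Section 3 proves the basic error estimate and applies it to the sliding mode observer. Section 4 treats the reduced-order observer and the optimal accuracy. Section 5 deals with continuous approximations. Examples are given in Section 6, and open questions in Section 7.

\section{Notations and mathematical background}
We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\ball$ for the standard scalar product, norm and closed unit ball. The letter $c$ denotes positive constants that may change from line to line. They do not depend on time, on the signals, or on the sizes of the imperfections. In any dimension, $\Sign(w)=w/\|w\|$ for $w\ne0$ and $\Sign(0)=\ball$.

Solutions of differential inclusions are absolutely continuous. We use the following standard facts \cite{Deimling}. If the right-hand side is measurable in $t$, upper semicontinuous in the state and locally integrably bounded, with nonempty convex compact values, then solutions exist and continue as long as they stay bounded. The multipliers can be chosen measurable. A maximal monotone operator with full domain is upper semicontinuous with convex compact values \cite{Brezis}.

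An \emph{increment} of an operator $\mathcal G$ is a pair $(w,g)=(w'-w'',g'-g'')$ with $g'\in\mathcal G(w')$ and $g''\in\mathcal G(w'')$. We say that $\mathcal G$ is of \emph{type I} or of \emph{type II} if, for some $\kappa>0$, all its increments satisfy respectively
\begin{equation}\label{types}
{\rm(I)}\quad \|g\|\,\|w\|\le\kappa\langle g,w\rangle,
\qquad\qquad
{\rm(II)}\quad \|g\|^2\min\{1,\|w\|\}\le\kappa\langle g,w\rangle .
\end{equation}

\begin{lemma}\label{ltypes}
Every monotone operator on $\R$ is of type I. The operator $\Sign$ and all cocoercive maps are of type II, and a sum of operators of type II is of type II.
\end{lemma}
\begin{proof}
Only the claim on $\Sign$ needs a computation. If $w'\ne0$, then $\|g'\|=1\ge\|g''\|$, so
\[
\langle g,w'\rangle=\|w'\|(1-\langle g',g''\rangle)\ge\tfrac12\|w'\|\|g\|^2 .
\]
The resulting inequality also holds for $w'=0$. Adding the analogous inequality for $w''$ gives $\langle g,w\rangle\ge\frac12\|w\|\|g\|^2$.
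\end{proof}

Let $H$ be a finite-dimensional Euclidean space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $C_j:H\to\R^{m_j}$, $j=1,\dots,k$, be linear maps with adjoints $C_j^*$. We call the indices \emph{blocks}, and each block is labelled I or II. For a set $S$ of blocks, let
\[
H_S=\sum_{j\in S}\im C_j^*,\qquad \Pi_S=\text{the orthogonal projector onto }H_S .
\]
Two distinct blocks are \emph{coupled} if $W_{ij}:=C_iC_j^*\ne0$, that is, if $H_{\{i\}}$ and $H_{\{j\}}$ are not orthogonal. Connectedness always refers to this relation.

A \emph{chain} is a sequence $j_1,\dots,j_l$ of distinct blocks in which each block after the first is coupled to some earlier one. Its \emph{weight} is the number of positions $i$ such that
\[
j_i\text{ is of type II}\qquad\text{and}\qquad H_{\{j_1,\dots,j_i\}}\ne H_{\{j_1,\dots,j_{i-1}\}} .
\]
Its \emph{reduced weight} is the same count with the first position omitted. Since $\dim H_S$ is the rank of $(W_{ij})_{i,j\in S}$, both numbers can be read from the matrix $W=(W_{ij})$. If $W$ is invertible, the weight is simply the number of blocks of type II in the chain.

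Finally, the approximation of \cite{AL} is $\Sign_\delta(w)=\psi(\|w\|)w/\|w\|$, $\Sign_\delta(0)=0$, where
\begin{equation}\label{signd}
\psi(s)=1-\frac{\max\{0,1-s/\delta\}}{(1+M_1s)^{M_2}},\qquad M_1,M_2>0 .
\end{equation}

\section{Well-posedness and convergence under noise}
All our upper bounds follow from one estimate. Fix a set $\cX$ of blocks, called \emph{exposed}, and consider
\begin{equation}\label{err}
\dot e=\phi-\sum_{j}C_j^*g_j,\qquad w_j=C_je+\nu_j .
\end{equation}

\begin{lemma}\label{master}
Let $a,\ell,\kappa>0$, and let the integer $N\ge0$ bound the weight of every chain that starts in $\cX$. Let $0<\eta\le1$. Suppose that \eqref{err} holds for a.e.\ $t\ge t_0$, together with
\begin{enumerate}
\item[\rm(a)] $(\phi,e)\le-a|e|^2+\ell\eta|e|$ and $|\phi|\le\ell(|e|+\eta)$;
\item[\rm(b)] $(w_j,g_j)$ satisfies the inequality in \eqref{types} that corresponds to the label of $j$;
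\item[\rm(c)] $\|\nu_j\|\le\ell\eta$ for all $j$, and $\|g_j\|\|\nu_j\|\le\ell\eta^2$ for $j\notin\cX$.
\end{enumerate}
Then
\begin{equation}\label{est}
|e(t)|\le \exp\big(-a(t-t_0)/2\big)|e(t_0)|+c\,\eta^{\alpha_N},\qquad t\ge t_0 .
\end{equation}
If in addition
\begin{enumerate}
\item[\rm(d)] $\langle g_j,C_je\rangle\ge0$ whenever $\|C_je\|\ge\ell\eta$,
\end{enumerate}
then it suffices that $N$ bound the reduced weights. If all blocks are of type I, then \eqref{est} holds with $N=0$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Put $\rho=\eta^{\alpha_N}$ and $\rho_i=\rho^{\,2-2^{i-N}}$ for $0\le i\le N$. Then
\begin{equation}\label{scales}
\eta=\rho_0\le\rho_1\le\dots\le\rho_N=\rho,\qquad \rho_{i-1}^2=\rho^2\rho_i .
\end{equation}
For a connected set $Q$ that meets $\cX$, let $N(Q)$ be the largest weight of a chain that starts in $\cX$ and lists exactly the blocks of $Q$. Set
\[
R_Q=\Lambda^{\#Q}\rho_{N(Q)},
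\]
where the constant $\Lambda\ge1$ is chosen below. Call a set $S$ \emph{admissible} if each of its connected components meets $\cX$. The empty set is admissible. Consider the Lyapunov function
\begin{equation}\label{V}
V(e)=\max_{S\text{ admissible}}\Big\{|e-\Pi_Se|^2+\sum_{Q\text{ component of }S}R_Q^2\Big\}.
\end{equation}
It satisfies $|e|^2\le V(e)\le|e|^2+c\rho^2$.

Fix a time at which $e$ and $V\circ e$ are differentiable and the hypotheses hold. Let $S$ attain the maximum at this time, and put $\pi=e-\Pi_Se$. Along the trajectory, the difference between $V$ and the function indexed by $S$ has a minimum at this time. Hence
\begin{equation}\label{Vdot}
\tfrac12\dot V=(\pi,\phi)-\sum_j\langle g_j,C_j\pi\rangle .
\end{equation}
The spaces $H_Q$ of different components of $S$ are orthogonal. Comparing $S$ with $S\setminus Q$ in \eqref{V} therefore gives
\begin{equation}\label{small}
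|\Pi_Qe|\le R_Q\quad\text{for every component $Q$ of }S .
\end{equation}
In particular $|\Pi_Se|\le c\rho$, and (a) yields $(\pi,\phi)\le-\frac a2|e|^2+c\rho^2$. We claim that
\begin{equation}\label{claim}
-\langle g_j,C_j\pi\rangle\le c\rho^2\quad\text{for every }j .
\end{equation}
The claim gives $\dot V\le-aV+c\rho^2$, and \eqref{est} follows from Gronwall's inequality.

If $j\in S$, then $C_j\pi=0$. Let $j\notin S$, and let $Q_1,\dots,Q_l$ be the components of $S$ that contain a block coupled to $j$. If $l=0$ and $j\notin\cX$, then $C_j\pi=w_j-\nu_j$, and \eqref{claim} follows from (b) and (c).

In all other cases $S\cup\{j\}$ is admissible, with the new component $Q'=\{j\}\cup Q_1\cup\dots\cup Q_l$. A chain listing $Q_i$ can be continued by $j$ and then by the rest of $Q'$. Thus $N(Q')\ge N(Q_i)$, and
\[
R:=\max\{\eta,R_{Q_1},\dots,R_{Q_l}\}\le R_{Q'}/\Lambda .
\]
Let $v=\Pi_{S\cup\{j\}}e-\Pi_Se$. Comparing $S$ with $S\cup\{j\}$ gives, for $\Lambda^2\ge2k$,
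\[
|v|^2\ge R_{Q'}^2-\sum_iR_{Q_i}^2\ge\tfrac14R_{Q'}^2 .
\]
We have $v\in H_{S\cup\{j\}}\cap H_S^\perp$ and $C_jv=C_j\pi$. The map $C_j$ is injective on this subspace. There are finitely many pairs $(S,j)$, so there is $\sigma>0$, depending only on the maps $C_j$, such that $\|C_j\pi\|\ge\sigma R_{Q'}/2$. By \eqref{small} and (c),
\[
\|w_j-C_j\pi\|=\Big\|\nu_j+\sum_iC_j\Pi_{Q_i}e\Big\|\le bR,\qquad b:=\ell+k\max_i\|C_i\| .
\]
Choose also $\Lambda\ge4b\max\{1,\kappa\}/\sigma$. Then
\begin{equation}\label{key}
\|w_j\|\ge\tfrac\sigma4R_{Q'}\ge\kappa bR,\qquad
-\langle g_j,C_j\pi\rangle\le bR\|g_j\|-\langle g_j,w_j\rangle .
\end{equation}

If $j$ is of type I, the last expression is at most $\|g_j\|(bR-\|w_j\|/\kappa)\le0$.

Let $j$ be of type II. Since $v\ne0$, the space $H_{\{j\}}$ is not contained in $H_S$. So $j$ adds to the weight in the continuations above, and also in the chain consisting of $j$ alone when $l=0$. Hence $i_*:=N(Q')\ge1$ and $R\le c\rho_{i_*-1}$. Maximizing over $\|g_j\|$ in \eqref{key} and using \eqref{scales}, we obtain
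\[
-\langle g_j,C_j\pi\rangle\le\frac{\kappa b^2R^2}{4\min\{1,\|w_j\|\}}\le c\,\frac{\rho_{i_*-1}^2}{\rho_{i_*}}=c\rho^2 .
\]
This proves \eqref{claim}.

Under (d), define $N(Q)$ by reduced weights. Only the case $l=0$, $j\in\cX$ changes. There $C_j\pi=C_je$ has norm at least $\sigma\Lambda\eta/2\ge\ell\eta$, so (d) gives \eqref{claim}. Finally, the condition $\eta\le1$ is not used when all blocks are of type I and $N=0$.
\end{proof}

\begin{remark}
For blocks of type I, the sublevel sets of \eqref{V} play the role of the convex set used by Dupuis and Ishii \cite{DI}. Neighbourhoods of growing size around the strata also appear in \cite{STG}. The new ingredient is the hierarchy \eqref{scales}, which accommodates the curvature of the ball $\Sign(0)$.
\end{remark}

We apply the lemma to \eqref{sys} under the following assumptions.

\medskip\noindent\textbf{Assumption 1:} $\cF=\cF_1\times\dots\times\cF_k$, where each $\cF_j:\R^{m_j}\rightrightarrows\R^{m_j}$ is maximal monotone with full domain and is of type I or II. The block $j$ is labelled accordingly, and scalar blocks are labelled I. We partition $\omega$, $B$ and $C$ in the same way.

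\medskip\noindent\textbf{Assumption 2:} $f_1$ and $f_2$ are continuous, and $f_1$ is $L_1$-Lipschitz in $x$. The signals are measurable, $u$ is locally bounded, $\|\theta\|\le L_3$ and $\|\nu\|\le\varepsilon$.

\medskip\noindent\textbf{Assumption 3:} There are $P=P^T>0$, matrices $L$ and $K$, a number $\epsilon_0>0$ and a matrix function $\Theta$ with $\|\Theta\|\le L_4$ such that
\begin{gather*}
P(A-LF)+(A-LF)^TP+L_1P^2+(L_1+\epsilon_0)I\le0,\\
B^TP=C-KF,\qquad f_2^T(x,u)P=\Theta(x,u)F .
\end{gather*}

Assumption 3 is the hypothesis of \cite{AL} for a constant switching gain. Let $\delta(t)>0$ be continuous and nonincreasing, let $\beta>L_3L_4$, and put $e_y=F\tilde x-y$. The sliding mode observer with continuous injection is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\tilde x}=A\tilde x+B\tilde\omega+f_1(\tilde x,u)-Le_y-\beta P^{-1}F^T\Sign_{\delta(t)}(e_y),\\[2pt]
\tilde\omega\in-\cF(C\tilde x-Ke_y).
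\end{array}\right.
\end{equation}

\begin{theorem}\label{smo}
Let Assumptions 1--3 hold, and let $N_0$ be the number of blocks of type II. If $N_0\ge1$, suppose that $\varepsilon+\delta(0)\le1$. For every solution $x$ of \eqref{sys}, the observer \eqref{obs} has solutions as long as $x$ exists. For some $a>0$, each of them satisfies
\[
\|\tilde x(t)-x(t)\|\le c\Big(\exp\big(-a(t-t_0)/2\big)\|\tilde x(t_0)-x(t_0)\|+\big(\varepsilon+\delta(t_0)\big)^{\alpha_{N_0}}\Big),\qquad t\ge t_0\ge0 .
\]
In particular, for a solution on $[0,\infty)$, the error tends to zero if $\varepsilon=0$ and $\delta(t)\to0$.
\end{theorem}

\begin{proof}
Local existence follows from Section 2, and the estimate excludes blow-up. Equip $H=\R^n$ with $(e,e')=\langle Pe,e'\rangle$. The error $e=\tilde x-x$ satisfies
\[
\dot e=\phi-\sum_{j=1}^kB_jg_j-P^{-1}F^Tg_0,
\]
where
\begin{gather*}
\phi=(A-LF)e+f_1(\tilde x,u)-f_1(x,u)+L\nu,\\
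g_j=\omega_j-\tilde\omega_j,\qquad g_0=\beta\Sign_{\delta(t)}(e_y)+\Theta^T\theta .
\end{gather*}
This has the form \eqref{err}, with the maps $B_j^TP$ and one more block given by the map $F$. We declare all blocks exposed and take $\eta=\varepsilon+\delta(t_0)$. The matrix inequality gives (a).

The difference of the two arguments of $\cF$ is $B^TPe+K\nu$, which gives (b) and (c) for $j\ge1$. For the extra block, let $w_0=e_y$ if $\|e_y\|\ge\delta(t)$, and $w_0=0$ otherwise. Then
\[
\|w_0-Fe\|\le\eta,\qquad \|g_0\|\le2\beta,\qquad \langle g_0,w_0\rangle\ge(\beta-L_3L_4)\|w_0\| .
\]
So this block is of type I. No chain has weight above $N_0$, and Lemma~\ref{master} applies.
\end{proof}

\begin{remark}
If all the laws are scalar, the noise gain is linear and global. It does not depend on the laws, on their growth, or on the size of the plant trajectory. This applies to Examples 2 and 3 of \cite{AL}.
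\end{remark}

\section{Reduced-order observer and the optimal accuracy}
We now consider
\begin{equation}\label{plant}
\dot x=Ax+B(\omega+u)+f(x)+G\theta,\qquad \omega_j\in-\cF_j(C_jx),\qquad y=Fx+\nu,
\end{equation}
where $f$ is Lipschitz, $f(0)=0$ and $\theta\in\R^p$. The known input $u=(u_j)$ is a load on the blocks.

\medskip\noindent\textbf{Assumption 4:} For some $r\ge1$, the $p\times p$ matrix $FA^{r-1}G$ is invertible, and
\[
FA^iG=0,\qquad FA^iB=0,\qquad FA^if\equiv0\qquad\text{for }0\le i\le r-2 .
\]

Let $\bar F$ be obtained by stacking $F,FA,\dots,FA^{r-1}$, and let $H=\ker\bar F$. Multiplying a linear relation between the rows of $\bar F$ by $G,AG,\dots$ shows that $\bar F$ has full row rank.

\medskip\noindent\textbf{Assumption 5:} There are $P=P^T>0$ and $a>0$ such that, for all $e\in H$ and $x\in\R^n$,
\[
\langle Pe,Ae+f(x+e)-f(x)\rangle\le-a\langle Pe,e\rangle,\qquad B^TPe=Ce,\qquad G^TPe=0 .
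\]

For $r=1$, Assumption 5 follows from Assumption 3. For $r\ge2$ we have $FG=0$, so the matching condition fails.

Equip $H$ with the scalar product $\langle P\cdot,\cdot\rangle$, and let $\Pi$ be the $P$-orthogonal projector of $\R^n$ onto $H$. With $(J_0,\dots,J_{r-1})=P^{-1}\bar F^T(\bar FP^{-1}\bar F^T)^{-1}$, we have
\[
x=\Pi x+\sum_{i=0}^{r-1}J_iFA^ix,\qquad \Pi G=0,\qquad J:=J_{r-1}=G(FA^{r-1}G)^{-1}.
\]
The restriction of $C_j$ to $H$ has adjoint $C_j^*=\Pi B_j$. Hence the coupling matrix is
\begin{equation}\label{W}
W=C\Pi B=CB-CG(FA^{r-1}G)^{-1}FA^{r-1}B .
\end{equation}
A block $j$ is called exposed if $C_jG\ne0$. From now on,
\begin{equation}\label{N}
N=\text{the largest weight of a chain that starts at an exposed block},
\end{equation}
with $N=0$ if no block is exposed. This integer does not depend on $P$.

Given measurable estimates $\tilde y_i$ of $FA^ix$, the reduced-order observer is
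\begin{equation}\label{red}
\left\{\begin{array}{l}
\dot{\tilde z}=\Pi\big(A\tilde x+B(\tilde\omega+u)+f(\tilde x)\big),\qquad \tilde z\in H,\\[2pt]
\tilde\omega\in-\cF(C\tilde x),\qquad \tilde x=\tilde z+\sum_{i=0}^{r-1}J_i\tilde y_i .
\end{array}\right.
\end{equation}
For $r=1$ and $\tilde y_0=y$, this is a coordinate-free form of the reduced-order observer of \cite{Huang,AL}.

\begin{theorem}\label{thred}
Let Assumptions 1, 4 and 5 hold, and suppose that $r=1$ or that $\cF$ has bounded range. Let $0<\tau\le1$, and suppose that $\|\tilde y_i-FA^ix\|\le\ell\tau^{r-i}$ for $t\ge t_0$ and $0\le i<r$. Then \eqref{red} has solutions as long as $x$ exists, and each of them satisfies
\[
\|\tilde x(t)-x(t)\|\le c\Big(\exp\big(-a(t-t_0)/2\big)\|\tilde z(t_0)-\Pi x(t_0)\|+\tau^{\alpha_N}\Big).
\]
\end{theorem}

\begin{proof}
Let $e=\tilde z-\Pi x$ and $\Delta=\sum_iJ_i(\tilde y_i-FA^ix)$. Then $\tilde x-x=e+\Delta$ and $\|\Delta\|\le c\tau$. Since $\Pi G=0$, equation \eqref{err} holds with
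\[
\phi=\Pi\big(A(e+\Delta)+f(x+e+\Delta)-f(x)\big),\qquad g_j=\omega_j-\tilde\omega_j,\qquad \nu_j=C_j\Delta .
\]
Assumptions 5 and 1 give (a) and (b) with $\eta=\tau$. If $j$ is not exposed, then $C_jJ=0$. In that case $\nu_j=0$ when $r=1$, while $\|\nu_j\|\le c\tau^2$ and $\|g_j\|\le c$ when $r\ge2$. Thus (c) holds, and Lemma~\ref{master} gives the estimate. Existence follows as in Theorem~\ref{smo}.
\end{proof}

To state the main result, fix $X>0$, $L_3>0$ and $U\ge1$. An \emph{experiment} of length $t$ is a solution of \eqref{plant} on $[0,t]$ with measurable signals such that
\[
\|x\|\le X,\qquad \|\theta\|\le L_3,\qquad \|u_j\|\le U,\qquad \|\nu\|\le\varepsilon .
\]
Its data are the function $u$ and the samples $y(0),y(h),y(2h),\dots$ taken up to time $t$. If $h=0$, the whole function $y$ is available. An \emph{estimator} is an arbitrary map from $t$ and the data to a point $\hat x(t)\in\R^n$. It may depend on $\varepsilon$ and $h$. The optimal accuracy is
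\[
E(\varepsilon,h)=\inf_{\text{estimators}}\ \limsup_{t\to\infty}\ \sup_{\text{experiments of length }t}\|\hat x(t)-x(t)\| .
\]

\begin{theorem}\label{main}
Let $\cF_j=\Sign$ on $\R^{m_j}$ for all $j$, with label I if $m_j=1$ and label II if $m_j\ge2$. Let Assumptions 4 and 5 hold, and suppose that each diagonal block $W_{jj}$ of \eqref{W} is invertible. Then there are $c,\tau_0>0$ such that
\[
c^{-1}\tau^{\alpha_N}\le E(\varepsilon,h)\le c\,\tau^{\alpha_N}
\qquad\text{whenever}\quad 0<\tau:=\max\{\varepsilon^{1/r},h\}\le\tau_0 ,
\]
where $N$ is given by \eqref{N}. The upper bound is attained by \eqref{red}. The lower bound holds even if the initial state is known to be zero.
\end{theorem}

The lower bound rests on a construction in the abstract setting of Section 2. For $w\in\R^{m_j}$, let
\[
\Gamma(w)=\{g\in\ball:\ \|g\|^2\|w\|\le\langle g,w\rangle\}.
\]
This set contains $0$ and $\Sign(w)$. It satisfies $\Gamma(-w)=-\Gamma(w)$, and $\Gamma(\lambda w)=\Gamma(w)$ for $\lambda>0$. If $w\ne0$, $g\in\Gamma(w)$ and $\psi\in[0,1]$, then
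\begin{equation}\label{force}
\Big\|\psi\frac w{\|w\|}-g\Big\|^2\le\psi^2+(1-2\psi)\|g\|^2\le1 .
\end{equation}
Thus $g$ is the difference between a friction force at velocity $w$ and a load in the unit ball.

A \emph{path} is a solution of $\dot e=-\sum_jC_j^*g_j$ in $H$, where the $g_j$ are measurable and obey one of the following two rules, fixed in advance.
\begin{enumerate}
\item[(D)] \emph{Dither.} Vectors $\xi_j\in\R^{m_j}$ are given. We require $g_j\in\Gamma(C_je+s(t)\xi_j)$, where $s(t)\in\{-1,0,1\}$ is chosen freely and is constant on each interval $[i,i+1)$, $i\in\mathbb N$.
\item[(L)] \emph{Layer.} A number $c_0\in(0,1)$ is given. We require that either $g_j\in\Gamma(C_je)$, or $\|C_je\|\le\frac12$ and $\|g_j\|\le c_0$.
\end{enumerate}

\begin{lemma}\label{creep}
Suppose that every $C_j:H\to\R^{m_j}$ is onto and that $m_j\ge2$ for the blocks of type II. Let $j_1,\dots,j_l$ be a chain. Under {\rm(D)}, suppose that $\xi_{j_1}\ne0$ and let $N$ be the weight of the chain. Under {\rm(L)}, let $N$ be its reduced weight. Then there is $c$ such that, for every $T\ge c$, some path starts at $0$ and reaches a point of norm at least $c^{-1}T^{1-\alpha_N}$ within time $T$.
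\end{lemma}

\begin{proof}
An \emph{$S$-path} is a path with $g_j=0$ for $j\notin S$. A path is \emph{passive} if $g_j\in\Gamma(C_je)$ for all $j$, which both rules allow. A path can always rest, so we round durations up to integers and then concatenate paths freely. The class of $S$-paths is invariant under $e\mapsto-e$ and under translations by $H_S^\perp$. Passive $S$-paths are also invariant under the scaling $e(t)\mapsto\lambda e(t/\lambda)$, $\lambda>0$.

For $0\le\gamma<1$, consider the following property.
\begin{quote}
$\mathcal P(S,\gamma)$: there are $d\in H_S\setminus\{0\}$ and $c$ such that, for every $T\ge1$, some $S$-path leads from $0$ to $T^\gamma d$ within time $cT$.
\end{quote}

\emph{Step 1: returning to the origin.} From any $d\in H_S$, a passive $S$-path leads to $0$ within time $c|d|$. Indeed, a solution of $\dot e\in-\sum_{j\in S}C_j^*\Sign(C_je)$ stays in $H_S$ and satisfies
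\[
\tfrac12\tfrac{d}{dt}|e|^2=-\sum_{j\in S}\|C_je\|\le-c^{-1}|e| .
\]

\emph{Step 2: changing the direction.} Let $S$ be connected, and let $\varphi$ be a linear form that does not vanish identically on $H_S$. If $\mathcal P(S,\gamma)$ holds, then it holds with a vector $d$ such that $\varphi(d)\ne0$.

To see this, suppose that $C_id\ne0$ with $i\in S$. Let $\Phi$ be a linear map with $\Phi C_i^*\ne0$ and $\Phi d=0$. Choose $g$ in the open half-space $\langle g,C_id\rangle>0$ with $\Phi C_i^*g\ne0$. After multiplying $g$ by a small positive number, $d-tC_i^*g$, $0\le t\le1$, is a passive path. It ends at a point where $\Phi$ does not vanish.

Since $d\in H_S\setminus\{0\}$, there is $i\in S$ with $C_id\ne0$. Join $i$, through coupled blocks of $S$, to a block $i'$ with $\varphi C_{i'}^*\ne0$. Apply the move just described, whenever it is needed, with $\Phi$ equal to the map of the next block, and finally with $\Phi=\varphi$. This gives a passive $S$-path from $d$ to some $d'\in H_S$ with $\varphi(d')\ne0$. By scaling, $T^\gamma d'$ is reached from $T^\gamma d$ within time $cT^\gamma\le cT$.

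\emph{Step 3: amplification.} Let $S$ be connected and satisfy $\mathcal P(S,\gamma)$. Let $j$ be a block of type II that is coupled to a block of $S$, with $H_{S\cup\{j\}}\ne H_S$. We prove
\begin{equation}\label{amp}
\mathcal P\Big(S\cup\{j\},\frac1{3-2\gamma}\Big).
\end{equation}

Put $D=(I-\Pi_S)C_j^*\ne0$ and $M=C_jD=D^*D$. The subspaces $C_jH_S$ and $\im M=C_jH_S^\perp$ are nonzero, and their sum $\R^{m_j}$ has dimension at least two. So we can choose $b_1$ with $Mb_1\ne0$ such that $C_jH_S$ is not contained in the line $\R Mb_1$. Then choose $b_2\perp Mb_1$ that is not orthogonal to $C_jH_S$. By Step 2 we may assume that $\xi:=C_jd$ satisfies $\langle b_2,\xi\rangle\ne0$. After rescaling $b_1$ and $b_2$,
\begin{equation}\label{normal}
\langle b_2,\xi\rangle=1,\qquad \langle Mb_1,b_2\rangle=0,\qquad 0<\langle Mb_1,b_1\rangle\le\tfrac14,\qquad |\langle b_1,\xi\rangle|\le\tfrac14 .
\end{equation}

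Let $R\ge1$, $q=R^\gamma\le R$ and $0<\mu\le\mu_*$, where $\mu_*\le\frac12$ is a small constant. Write
\[
\pi(a_1,a_2)=D(a_1b_1+a_2b_2)\in H_S^\perp .
\]
Start from such a point with $0\le a_1\le R$ and $|a_2|\le\mu q$. A \emph{stroke} of sign $s=\pm1$ consists of three operations.
\begin{enumerate}
\item[(i)] Move by an $S$-path to $\pi(a_1,a_2)+sqd$. This takes time at most $cR$.
\item[(ii)] For a time $R$, use only the block $j$, with the constant value
\[
g_j=g:=\mu\frac qR\Big(sb_2-\frac qRb_1\Big).
\]
\item[(iii)] Remove the component in $H_S$ by Step 1. This component has norm at most $cq$.
\end{enumerate}
We check that (ii) is allowed. At time $t\in[0,R]$ of this operation, the argument of the block $j$ is
\[
w=M(a_1b_1+a_2b_2)+sq\xi-tC_jC_j^*g .
\]
By \eqref{normal},
\begin{align*}
\langle g,w\rangle&=\mu\frac qR\Big(q+sa_2\langle Mb_2,b_2\rangle-\frac qRa_1\langle Mb_1,b_1\rangle-s\frac{q^2}R\langle b_1,\xi\rangle\Big)-t|C_j^*g|^2\\
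&\ge\mu\frac{q^2}R\Big(\frac12-c\mu\Big).
\end{align*}
On the other hand, $\|g\|\le c\mu q/R$ and $\|w\|\le cR$, so $\|g\|^2\|w\|\le c\mu^2q^2/R$. Hence $g\in\Gamma(w)$ if $\mu_*$ is small enough, independently of $R$.

The stroke takes time at most $cR$ and ends at
\[
\pi\big(a_1+\mu q^2/R,\ a_2-s\mu q\big).
\]
Let $i_R=\lceil R^2/q^2\rceil$ and $\mu=\mu_*R^2/(q^2i_R)$. Starting from $0$, perform $2i_R$ strokes with alternating signs. The bounds on $a_1$ and $a_2$ are preserved, and the final point is $2\mu_*R\,Db_1$. The total time is at most $cR^3/q^2=cR^{3-2\gamma}$. Taking $T=R^{3-2\gamma}$ proves \eqref{amp}.

\emph{Step 4: the first block.} Under (L), a small constant $g_{j_1}\ne0$, applied for unit time, gives $\mathcal P(\{j_1\},0)$. Under (D), the same property follows with $s=1$ and $g_{j_1}$ a small positive multiple of $\xi_{j_1}$.

Under (D), if $j_1$ is of type II, we have more. Repeat Step 3 with $S=\emptyset$, $j=j_1$, $\gamma=0$, $q=1$ and $\xi=\xi_{j_1}$. Now $M=C_jC_j^*$ is invertible and $m_j\ge2$, so \eqref{normal} can again be arranged. Omit (i) and (iii), and take $s(t)=s$ during (ii). The argument $w$ is given by the same formula, and we obtain $\mathcal P(\{j_1\},\frac13)$.

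\emph{Conclusion.} The numbers $\gamma_i=1-\alpha_i$ satisfy $\gamma_0=0$ and $\gamma_{i+1}=1/(3-2\gamma_i)$. Add the blocks of the chain one at a time. At each later position that counts in the weight, apply Step 3. At the other positions, use that $\mathcal P(S,\gamma)$ implies $\mathcal P(S\cup\{j\},\gamma)$. We arrive at $\mathcal P(\{j_1,\dots,j_l\},\gamma_N)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} In every experiment, $(Fx)^{(i)}=FA^ix$ for $i<r$, and $(Fx)^{(r)}=FA^{r-1}\dot x$ is bounded by a fixed constant. Choose a step $\bar\tau\in[\tau,2\tau]$, which is a multiple of $h$ if $h>0$. At a time $t\ge t_0:=(r-1)\bar\tau$, interpolate the last $r$ measurements on the grid $\bar\tau\mathbb N$ by a polynomial of degree less than $r$. Let $\tilde y_i(t)$ be its $i$th derivative at $t$.

The Taylor polynomial of $Fx$ at $t$, of degree $r-1$, differs from these measurements by at most $\varepsilon+c\tau^r\le c\tau^r$. Hence $\|\tilde y_i-FA^ix\|\le c\tau^{r-i}$. Theorem~\ref{thred}, with $\tilde z(t_0)=0$, gives $E(\varepsilon,h)\le c\tau^{\alpha_N}$.

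\emph{Lower bound.} We construct two experiments with the same data, both starting at $0$, whose final states are far apart. Let $\lambda\in(0,1]$ and $T_0\in(0,1]$ be constants to be fixed. The constants $c$ below do not depend on them.

Suppose first that $N\ge1$. Take a chain of weight $N$ with $j_1$ exposed, and a unit vector $y_0$ with $C_{j_1}Jy_0\ne0$. Put $\xi_j=C_jJy_0$. The maps $C_j|_H$ are onto because the $W_{jj}$ are invertible. For small $\tau$, Lemma~\ref{creep} under (D), with $T=\lfloor T_0/\tau\rfloor$, gives a path $e^0$ with controls $g_j^0$ and signs $s_i$ on the intervals $[i,i+1)$.

Choose $\chi\in C_c^\infty(0,1)$ with $\chi^{(r-1)}=\frac13$ on $[\frac13,\frac23]$. Let $\vartheta$ be the continuous function with $\vartheta(0)=0$ whose slope is $3$ on the intervals $[i+\frac13,i+\frac23]$ and $0$ elsewhere. Define
\[
Y(t)=\lambda\tau^rs_i\,\chi(t/\tau-i)\,y_0\quad(i\tau\le t<(i+1)\tau),\qquad
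e(t)=\frac{\lambda\tau}3e^0\big(\vartheta(t/\tau)\big).
\]
Then $Y$ is smooth, it vanishes near all multiples of $\tau$, and $\|Y^{(i)}\|\le c\lambda\tau^{r-i}$ for $0\le i\le r$. Moreover,
\[
\dot e=-\lambda\sum_jC_j^*g_j,\qquad g_j\in\Gamma(w_j),\qquad w_j:=C_je+C_jJY^{(r-1)} .
\]
Indeed, when $\vartheta'=3$ we have $g_j=g_j^0$ and $w_j=\frac{\lambda\tau}3(C_je^0+s_i\xi_j)$. At the other times $g_j=0$.

By Lemma~\ref{creep}, $|e|$ reaches the value $\rho:=c_1\lambda\tau^{\alpha_N}$, where $c_1>0$ depends on $T_0$ but not on $\tau$ or $\lambda$. Let $t_1\le T_0$ be the first time at which it does. Since $\alpha_N<1$, we have $\rho\ge\lambda\tau$ for small $\tau$.

Let $\sigma_j^0=w_j/\|w_j\|$ if $w_j\ne0$, and $\sigma_j^0=0$ otherwise. Put $v_j=\sigma_j^0-g_j$. By \eqref{force}, $v_j\in\ball$. On $[0,t_1]$, take a solution $z\in H$, with $z(0)=0$, of
\begin{equation}\label{zeq}
\dot z=\Pi\big(Ax+f(x)\big)-\lambda\sum_jC_j^*(\sigma_j-v_j),\qquad \sigma_j\in\Sign(C_jx),\qquad x=z+\sum_{i=0}^{r-1}J_iY^{(i)} .
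\end{equation}
Since $|\dot z|\le c(|z|+\lambda)$ and $t_1\le1$, we have $\|x\|\le c\lambda$.

We compare $z$ with $e$. For $\zeta=z-e$,
\[
\dot\zeta=\Pi\big(Ax+f(x)\big)-\lambda\sum_jC_j^*(\sigma_j-\sigma_j^0),\qquad
\|C_jx-w_j-C_j\zeta\|\le c\lambda\tau^2 .
\]
Also $\|x\|\le c(|\zeta|+\rho)$. The monotonicity and boundedness of $\Sign$ give
\[
\tfrac d{dt}|\zeta|^2\le c|\zeta|(|\zeta|+\rho)+c\lambda^2\tau^2\le c(|\zeta|^2+\rho^2).
\]
Fix $T_0$ so small that this implies $|\zeta|\le\rho/2$ on $[0,t_1]$. Then $|\Pi x(t_1)|\ge\rho/2$, and so $\|x(t_1)\|\ge\rho/c$.

Next we show that $x$ is a trajectory of the plant. Define
\begin{gather*}
\omega=-\sigma,\qquad u=(1-\lambda)\sigma+\lambda v,\\
\theta=(FA^{r-1}G)^{-1}\Big(Y^{(r)}-FA^{r-1}\big(Ax+f(x)+B(\omega+u)\big)\Big).
\end{gather*}
Then $u_j\in\ball$ and $\omega+u=-\lambda(\sigma-v)$, so $\|\theta\|\le c\lambda$. The two sides of the differential equation in \eqref{plant} have the same image under $\Pi$, by \eqref{zeq}. They have the same image under $\bar F$, by Assumption 4, the identities $FA^ix=Y^{(i)}$ for $i<r$, and the choice of $\theta$. Hence \eqref{plant} holds, with $Fx=Y$.

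Fix $\lambda$ so small that $\|x\|\le X$, $\|\theta\|\le L_3$ and $\|Y\|\le\tau^r$. If $\tau=\varepsilon^{1/r}$, take $\nu=-Y$. Otherwise $\tau=h$; then $Y$ vanishes at the sampling times, and we take $\nu=0$. In both cases all measurements are zero.

The second experiment has the same input $u$, with $x\equiv0$, $\omega=-u$, $\theta=0$ and $\nu=0$. It is a solution because $u_j\in\ball=\Sign(0)$. The two experiments have the same data, so every estimator has an error of at least $\rho/(2c)$ in one of them at time $t_1$. Both can be preceded by a rest at the origin for any multiple of $\tau$. This error therefore occurs at arbitrarily large times.

If $N=0$, use \eqref{zeq} with $v=0$, any unit vector $y_0$, $s_0=1$ and $t_1=\tau/2$. The same two experiments are admissible, and $FA^{r-1}x(t_1)=\lambda\tau y_0/3$. This gives a lower bound of order $\tau=\tau^{\alpha_0}$.
\end{proof}

\begin{remark}
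(i) Unequal thresholds and elliptic friction laws are covered by changing $B_j$ and $C_j$, because $\partial\|Q\cdot\|(w)=Q^T\Sign(Qw)$ for invertible $Q$.

(ii) For $r=1$ and $h=0$, one can take $\tilde y_0=y$ and $\tau=\varepsilon$ in Theorem~\ref{thred}. Under the hypotheses of Theorem~\ref{main}, the reduced-order observer then has the optimal order without knowing $\varepsilon$ or $L_3$. Its sensitivity to errors in the output belongs to the plant: up to a constant, every other observer shares it in the worst case.
\end{remark}

\section{Continuous approximations of the sliding mode technique}
We compare the ideal and the regularized systems
\begin{align}
\dot x&\in f(x)+u-\sum_{j=1}^kC_j^T\Sign(C_jx),\label{ideal}\\
\dot x_\delta&=f(x_\delta)+u-\sum_{j=1}^kC_j^T\Psi_\delta(C_jx_\delta).\label{reg}
\end{align}
Here $f$ is $L_1$-Lipschitz, $f(0)=0$ and $\langle f(x)-f(x'),x-x'\rangle\le-a\|x-x'\|^2$ with $a>0$. Each matrix $C_j\in\R^{m_j\times n}$ has full row rank. The approximation is
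\[
\Psi_\delta(w)=\psi_\delta(\|w\|)\,w/\|w\|,\qquad \Psi_\delta(0)=0,
\]
where $\psi_\delta:[0,\infty)\to[0,1]$ is continuous and nondecreasing, with $\psi_\delta(0)=0$. Then $\Psi_\delta$ is the gradient of a convex function. By monotonicity, both systems have unique solutions for every locally integrable $u$.

Let $E_{\rm reg}(\delta)$ be the supremum of $\|x_\delta(t)-x(t)\|$ over $t\ge0$, over all such inputs, and over all common initial states. Take $H=\R^n$, and label the blocks with $m_j=1$ by I and the others by II. Let $N'$ be the largest reduced weight of a chain.

\begin{theorem}\label{layer}
Under the assumptions of this section, the following hold for all small $\delta>0$.
\begin{enumerate}
\item[\rm(i)] If $\psi_\delta=1$ on $[\delta,\infty)$, then $E_{\rm reg}(\delta)\le c\,\delta^{\alpha_{N'}}$.
\item[\rm(ii)] If $\psi_\delta(\delta/2)\le1-c_0$ with $c_0\in(0,1)$ independent of $\delta$, then $E_{\rm reg}(\delta)\ge c^{-1}\delta^{\alpha_{N'}}$. This error occurs for a bounded input under which the ideal solution stays at $0$.
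\end{enumerate}
In particular, the function $\Sign_\delta$ of \eqref{signd} has the exact order $\delta^{\alpha_{N'}}$. No approximation of the above form with Lipschitz constant at most $1/\delta$ has a better order.
\end{theorem}

\begin{proof}
(i) Let $e=x_\delta-x$ and $g_j=\Psi_\delta(C_jx_\delta)-\sigma_j$, where $\sigma_j\in\Sign(C_jx)$ is the multiplier in \eqref{ideal}. Put $w_j'=C_jx_\delta$ if $\|C_jx_\delta\|\ge\delta$, and $w_j'=0$ otherwise. Then $\Psi_\delta(C_jx_\delta)\in\Sign(w_j')$. Hence (a)--(c) of Lemma~\ref{master} hold with $\eta=\delta$, $w_j=w_j'-C_jx$ and all blocks exposed.

To check (d), let $\|C_je\|\ge2\delta$. If $\|C_jx_\delta\|\ge\delta$, then $(C_je,g_j)$ is an increment of $\Sign$. Otherwise $\|C_jx\|\ge\delta$, and it is an increment of $\Psi_\delta$. In both cases $\langle g_j,C_je\rangle\ge0$. The lemma gives (i).

(ii) Let $T_0=\ln(3/2)/L_1$. Apply Lemma~\ref{creep} under (L), with $T=T_0/\delta$, to a chain of reduced weight $N'$. Let $e^0$ be the resulting path, with controls $g_j^0$. Put
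\[
e(t)=\delta e^0(t/\delta),\qquad v_j(t)=\Psi_\delta(C_je(t))-g_j^0(t/\delta),\qquad u=\sum_jC_j^Tv_j .
\]
We have $v_j\in\ball$. Under the first alternative in (L), this follows from \eqref{force}. Under the second, it follows from $\psi_\delta(\delta/2)\le1-c_0$. Thus $x\equiv0$ solves \eqref{ideal}, while
\[
\dot e=u-\sum_jC_j^T\Psi_\delta(C_je).
\]
The norm of $e$ reaches $\rho=c^{-1}\delta^{\alpha_{N'}}$ at a first time $t_1\le T_0$. Let $x_\delta(0)=0$. Since $\Psi_\delta$ is monotone,
\[
\tfrac d{dt}\|x_\delta-e\|\le L_1\|x_\delta\|\le L_1(\|x_\delta-e\|+\rho)\quad\text{a.e.\ on }[0,t_1].
\]
Therefore $\|x_\delta(t_1)-e(t_1)\|\le\rho/2$, and $\|x_\delta(t_1)\|\ge\rho/2$.

For $\delta\le1$, the function \eqref{signd} satisfies both hypotheses, with $c_0=\frac12(1+M_1)^{-M_2}$. A Lipschitz constant at most $1/\delta$ gives the hypothesis of (ii) with $c_0=\frac12$.
\end{proof}

\begin{remark}
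(i) For $k$ independent vector blocks with a connected coupling, $N'=k-1$. One vector block costs $\delta$, two cost $\delta^{2/3}$, three cost $\delta^{4/7}$, and so on. Any number of scalar blocks costs only $\delta$. As $\alpha_N\to\frac12$, the classical exponent $\frac12$ is the best one that is valid for all numbers of blocks.

(ii) An exponent $\frac23$ also appears in \cite{BBK}, in an error bound for a smoothed scalar stiction law. That law is not monotone, and the setting is different from ours.
\end{remark}

\section{Examples}
\begin{example}[A stack of plates]
A table with velocity $v_0\in\R^d$ carries $k$ plates stacked on each other, with velocities $v_1,\dots,v_k$. The table is subject to an unknown force $\theta$. With unit masses, damping and friction thresholds,
\begin{align*}
\dot v_0&=-v_0-(\omega_1+u_1)+\theta,\\
\dot v_j&=-v_j+(\omega_j+u_j)-(\omega_{j+1}+u_{j+1}),\qquad \omega_j\in-\Sign(v_j-v_{j-1}),
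\end{align*}
for $1\le j\le k$, where $\omega_{k+1}=u_{k+1}=0$. Either the velocity of the table is measured, and $r=1$, or its position is added to the state and measured, and $r=2$.

Assumptions 4 and 5 hold with $P=I$. The matrix $W$ is block tridiagonal and invertible, with $W_{11}=I$, $W_{jj}=2I$ for $j\ge2$, and $W_{j,j+1}=-I$. The first block is exposed. Hence $N=0$ on a line and $N=k$ in the plane. Theorem~\ref{main} gives the following optimal orders.
\[
\begin{array}{l|c|ccc}
 & d=1,\ \text{any }k & d=2,\ k=1 & d=2,\ k=2 & d=2,\ k=3\\ \hline
\text{noisy velocity} & \varepsilon & \varepsilon^{2/3} & \varepsilon^{4/7} & \varepsilon^{8/15}\\
\text{noisy position} & \varepsilon^{1/2} & \varepsilon^{1/3} & \varepsilon^{2/7} & \varepsilon^{4/15}\\
\text{exact samples} & h & h^{2/3} & h^{4/7} & h^{8/15}
\end{array}
\]
If the planar law $\Sign$ is replaced by the componentwise sign, all blocks become scalar and the first column applies.
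\end{example}

\begin{example}[Dependent contacts]
Replace the stack by one rigid plate, with velocity $v\in\R^2$ and angular velocity $\Omega$. It touches the table at $k\ge2$ distinct points $p_j$, which we treat as fixed, with fixed normal loads. The slip velocities are $C_jx=v+\Omega p_j^\perp-v_0$. Take $A=-I$, $B=C^T$ and $P=I$, with $\theta$ acting on $v_0$ and with $v_0$ measured.

Here $\dim H=3$, and the spaces $H_{\{j\}}$ are distinct planes. Any two of them are coupled and span $H$. So $N=2$, and the optimal accuracy is of order $\max\{\varepsilon,h\}^{4/7}$, whatever the number of contacts.
\end{example}

\begin{example}[$\Sign_\delta$ and the sigmoid]
The scalar inclusion $\dot x\in-x+1-\Sign(x)$ with $x(0)=0$ has the solution $x\equiv0$. By Theorem~\ref{layer}, using $\Sign_\delta$ causes an error $O(\delta)$. With the sigmoid $x/(|x|+\delta)$, the solution increases to the positive root of $x(x+\delta)=\delta$, which is asymptotic to $\sqrt\delta$. The advantage of $\Sign_\delta$ observed in \cite{AL} is thus a difference in the order of the worst-case error.
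\end{example}

\section{Conclusion and perspectives}
Under the hypotheses of Theorem~\ref{main}, the optimal exponent of the noise is a product of two factors. The factor $1/r$ comes from differentiation. The factor $2^N/(2^{N+1}-1)$ comes from the coupling of the vector Sign blocks. The same sequence of exponents gives the cost of removing chattering by a boundary layer.

Three questions remain open. First, our lower bounds use rapidly varying loads that reach the friction thresholds, and we do not know the exponents for smooth or constant loads. Second, when there are more outputs than unknown inputs, Theorem~\ref{smo} still gives an upper bound under its assumptions, but the extra outputs may allow a better exponent. Third, friction thresholds that depend on the state generally destroy monotonicity, and are not covered by our method.

\end{document}
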